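# Lower Bounds on the Order of Information-Based Variable Selection Criteria in Two-Class Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a better criterion can remove the disagreement between Conditional Mutual Information (CMI) and its low-order approximations, such as CIFE and JMI, in Generative Tree Models. We consider a binary response with conditionally independent predictors, $k$ of which have already been selected. For every $\beta<1$ and all large $k$, we construct two such models in which all joint entropies involving at most $k^\beta$ selected predictors coincide, while CMI ranks two candidates in opposite orders by a margin independent of $k$. Thus no function of these entropies, linear or not, reproduces the choice made by CMI. The class probabilities in the construction are unequal and, like the margin, depend only on $\beta$. The predictors are finite-valued, with alphabets that may depend on $k$. For equiprobable classes, we show that linear criteria of order $r$ can approximate CMI uniformly if and only if $r/k\to1$.

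**Keywords:** conditional mutual information; variable selection; CIFE; JMI; generative tree model; Möbius expansion; Hellinger transform; lower bound

## 1. Introduction

Greedy variable selection by Conditional Mutual Information (CMI) requires conditioning on all predictors chosen so far. In practice, CMI is replaced by a score built from informations of a few variables at a time. Examples are Conditional Infomax Feature Extraction (CIFE) and Joint Mutual Information (JMI). Łazęcka and Mielniczuk [1] computed these scores in a gaussian Generative Tree Model and showed that both may order the predictors differently from CMI. Their result concerns two particular formulae, and it leaves room for a successful criterion that uses more terms or combines them differently.

For gaussian children of the response, such a criterion exists. Let $Y\sim\mathrm{Bern}(1/2)$ and $X_i|Y\sim\mathcal N(\mu_iY,1)$. By Theorem 3 and Lemma 1 of Reference [1], the information $I(X_T,Y)$ is a strictly increasing function of $\sum_{i\in T}\mu_i^2$. The marginal informations $I(X_i,Y)$ therefore determine CMI exactly. Since the criteria are meant to be nonparametric, one may ask whether something similar holds, at least approximately, for arbitrary conditional distributions.

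We show that it does not. Fix $\beta<1$ and let $k$ be the number of selected predictors. For suitable unequal class probabilities and all large $k$, Theorem 2 gives two tree models with a binary response that no entropy involving at most $k^\beta$ selected predictors can distinguish. CMI prefers a different candidate in each of them, by a margin depending only on $\beta$. The range of exponents cannot be enlarged, because CMI itself involves $k$ selected predictors. For equiprobable classes, Theorem 3 finds the exact threshold for linear criteria, a class containing JMI, CIFE and every truncation of the Möbius expansion.

Low-order criteria are compared with CMI in References [2–4], and higher-order versions are proposed in References [5,6]. Cover [7] showed that the two individually best conditionally independent measurements need not form the best pair. Without conditional independence, parity functions easily defeat low-order criteria. In the models considered here no such hidden interaction is possible, since the bivariate distributions determine the joint law. The variational method of Reference [3] exploits this fact. It uses the distributions themselves, so our bound does not apply to it. To our knowledge, no lower bound on the order of arbitrary entropy-based criteria in these models has been published.

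Two ingredients of the proof are borrowed. Lemma 1 is the weighted form of the spectral representation of the Jensen–Shannon divergence in References [8,9]. The principle that weighted bounds on polynomials yield different measures with equal moments is classical (see Reference [10]), and log-periodic modulations go back to Stieltjes' examples in the moment problem. The new step is a pair of modulated stable laws whose exponents together enclose a region narrow enough for a Phragmén–Lindelöf argument.

Section 2 defines the criteria and represents conditional entropy by a contour integral. Section 3 introduces the two exponents and proves the main inequality. Section 4 contains the lower bounds, and Section 5 discusses their scope.

## 2. Preliminaries

Logarithms are natural. As in Reference [1], $I(X,Y)$ denotes mutual information and $I(Z,Y|X)=H(Y|X)-H(Y|Z,X)$.

### 2.1. Tree Models and the Order of a Criterion

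In this paper, a *tree model* consists of a response $Y\in\{0,1\}$ and predictors that are conditionally independent given $Y$. This is a generative tree of depth one, so our lower bounds also hold for any wider class of trees. The predictors $X_i$, $i\in S=\{1,\dots,k\}$, have been selected, and $Z,Z'$ are candidates.

A *criterion of order $r$* is any function of the joint entropies of sets containing at most $r$ of the variables $X_1,\dots,X_k$ and any of $Y,Z,Z'$. It is *linear* if the score of $Z$ is

$$\sum_{T\subseteq S,\ |T|\le r}c_T\,I(Z,Y|X_T),\tag{1}$$

with coefficients that do not depend on the model. With this way of counting,

$$JMI=\frac1k\sum_{i\in S}I(Z,Y|X_i),\qquad CIFE=(1-k)I(Z,Y)+\sum_{i\in S}I(Z,Y|X_i)$$

are linear criteria of order 1. Longer truncations of the Möbius expansion also have the form (1). The score $\min_{|T|=r}I(Z,Y|X_T)$ of Reference [6] is a nonlinear criterion of order $r$.

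### 2.2. Conditional Entropy and the Hellinger Transform

Let a predictor $X$ have density $f_y$ given $Y=y$, with respect to some dominating measure. Its (Hellinger) *transform* is

$$\varphi_X(z)=\int_{f_0f_1>0}f_1^zf_0^{1-z},\qquad 0<\operatorname{Re}z<1.$$

It is analytic and bounded by 1 in modulus. Transforms of conditionally independent predictors multiply. Put $z_t=1/2+it$ and

$$w(z)=\frac{\pi}{z(1-z)\sin\pi z},\qquad \langle f\rangle=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}w(z)f(z)\,dz.$$

For $1/4\le\operatorname{Re}z\le3/4$, we have $C^{-1}e^{-4|\operatorname{Im}z|}\le|w(z)|\le Ce^{-\pi|\operatorname{Im}z|}$.

**Lemma 1.** *If $P(Y=1)=\nu\in(0,1)$, then*

$$H(Y|X)=\big\langle\nu^z(1-\nu)^{1-z}\varphi_X(z)\big\rangle.\tag{2}$$

**Proof.** Let $g(u)=\log(1+e^u)+e^u\log(1+e^{-u})$. For $0<\operatorname{Re}z<1$, we have $\int e^{-zu}\log(1+e^u)\,du=\pi/(z\sin\pi z)$. Adding the same formula at $1-z$ gives $\int e^{-zu}g(u)\,du=w(z)$. By Fourier inversion, $g(u)=\langle e^{zu}\rangle$. It remains to substitute this in

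$$H(Y|X)=\int_{f_0f_1>0}(1-\nu)f_0\;g\Big(\log\frac{\nu f_1}{(1-\nu)f_0}\Big)$$

and apply Fubini's theorem. □

We write $\widehat m(z)=\int e^{zu}m(u)\,du$ and $\rho(u)=e^{-2|u|}$. The density of $\mathcal N(0,2)$ is denoted by $\gamma$, so that $\widehat\gamma(z)=e^{z^2}$.

## 3. Auxiliary Results: Two Log-Periodic Exponents

Fix $\beta\in(1/2,1)$ and put $\alpha=1/\beta$. The letter $C$ denotes positive constants that depend only on $\beta$ and may change from line to line. In particular, they never depend on $k$.

### 3.1. The Exponents and Their Geometry

Let $\omega=2\pi/\log2$. On the plane slit along $(-\infty,0]$, define

$$b_\pm(z)=\frac{\sin(2\omega\log z)}{2\sinh\pi\omega}\pm\frac{1-\cos(\omega\log z)}{\sinh(\pi\omega/2)},\qquad \kappa_\pm(z)=z^\alpha\big(1-a\,b_\pm(z)\big)-z-1,$$

where $a>0$ is small. The functions $b_\pm(z)$ and $zb_\pm'(z)$ are bounded. In particular,

$$\kappa_\pm(z)=z^\alpha\big(1+O(a)+o(1)\big)\qquad(|z|\to\infty).\tag{3}$$

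Let $\Gamma_\pm=\{\kappa_\pm(z_t):t\in\mathbb R\}$. For $a=0$, these curves have asymptotic directions $\pm\alpha\pi/2$. This is exactly the opening at which the Phragmén–Lindelöf principle fails for growth $\exp(C|q|^\beta)$. For $a>0$, the two curves take turns entering a strictly narrower sector, as part (iv) below shows.

**Lemma 2.** *For all sufficiently small $a>0$, the following hold.*

*(i) For each $s>0$, $\exp(s(\kappa_\pm+1))$ is the transform of a real-valued predictor. In particular, $\operatorname{Re}\kappa_\pm\le-1$ for $0<\operatorname{Re}z<1$.*

*(ii) $\kappa_\pm(1/2)=2^{-\alpha}-3/2$, and $\kappa_+-\kappa_-$ has a double zero at $z=1$.*

*(iii) There is $d\in(0,1/12)$ such that $\operatorname{Re}\kappa_\pm'\ge d$ for $\operatorname{Re}z\ge1/2-3d$. Hence each $\Gamma_\pm$ meets every horizontal line exactly once.*

*(iv) Let $\Omega$ be the set of points strictly to the right of both curves. There are $\theta\in(\pi/2,\alpha\pi/2)$ and $R>0$ such that $|\arg(q+R)|\le\theta$ and $|q+R|\ge1$ on $\overline\Omega$.*

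*(v) There is $\eta>0$ such that $\operatorname{Re}\kappa_\pm$ is bounded above on $\{1/2\le\operatorname{Re}z\le3/2+\eta|\operatorname{Im}z|\}$.*

**Proof.** (i) Write $1-ab_\pm(z)=\sum_{j=-2}^2c_jz^{ij\omega}$. Then $c_{-j}=\overline{c_j}$, $c_0=1+O(a)$, and the other coefficients are $O(a)$. Also $\sum c_j=1$, because $b_\pm(1)=0$. For $1<\operatorname{Re}v<2$ and $\operatorname{Re}z>0$, we have $\int_0^\infty(e^{-zx}-1+zx)x^{-1-v}dx=\Gamma(-v)z^v$. It follows that

$$\kappa_\pm(z)+1=\int_0^\infty\big(e^{-zx}-1+z(1-e^{-x})\big)\ell_\pm(x)\,dx,\qquad \ell_\pm(x)=x^{-1-\alpha}\sum_j\frac{c_jx^{-ij\omega}}{\Gamma(-\alpha-ij\omega)}.\tag{4}$$

Since $\Gamma(-\alpha)>0$, the function $\ell_\pm$ is positive for small $a$. By the Lévy–Khintchine formula [11], there is a random variable $\xi$ with $\mathbb Ee^{z\xi}=\exp(s(\kappa_\pm(z)+1))$ for $\operatorname{Re}z>0$. In particular, $\mathbb Ee^\xi=1$. Take the law $P_0$ of $\xi$ as the distribution given $Y=0$, and $e^xP_0(dx)$ as the distribution given $Y=1$.

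(ii) This follows from the definitions and the choice of $\omega$.

(iii) Differentiating (4) shows that $\operatorname{Re}\kappa_\pm'(z)\ge\kappa_\pm'(\operatorname{Re}z)$ and that $\kappa_\pm'$ increases on $(0,\infty)$. Moreover, $\kappa_\pm'(1/2)=\alpha2^{1-\alpha}-1+O(a)$. This is positive for small $a$, since $\alpha>2^{\alpha-1}$ on $(1,2)$. Continuity gives $d$. Finally, $\frac{d}{dt}\operatorname{Im}\kappa_\pm(z_t)=\operatorname{Re}\kappa_\pm'(z_t)\ge d$.

(iv) For $t>0$ and $s=\omega\log t$, we have $\operatorname{Im}b_\pm(it)=\frac12\cos2s\pm\sin s$. Thus, as $t\to\infty$,

$$\arg\kappa_\pm(z_t)=\frac{\alpha\pi}2-a\Big(\frac12\cos2s\pm\sin s\Big)+O(a^2)+o(1).$$

By (3), the points of $\Gamma_+$ and $\Gamma_-$ at the same large height have values of $s$ that differ by $O(a)+o(1)$. Furthermore,

$$\max_\pm\Big(\frac12\cos2s\pm\sin s\Big)=\frac12+|\sin s|-\sin^2s\ge\frac12.$$

For small $a$, one of the two points therefore has argument at most $\theta=\alpha\pi/2-a/4$. So does every point of $\overline\Omega$ at that height. Large negative heights are symmetric. The rest of $\overline\Omega$ has bounded imaginary part and real part bounded below, so a large shift $R$ completes the proof.

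(v) For small $a$ and $\eta$, (3) shows that $\operatorname{Re}\kappa_\pm(z)<0$ for all large $z$ in this region. □

From now on, $a$ is a fixed small number depending only on $\beta$.

### 3.2. An Inequality for Exponential Sums

Let $\Sigma=\{|\operatorname{Re}z-1/2|\le2d\}$. We call a pair $\psi=(\psi_+,\psi_-)$ *admissible* if $\psi_\pm$ are analytic for $0<\operatorname{Re}z<1$, real on $(0,1)$, and satisfy $|\psi_\pm-\kappa_\pm|<d^2$ on $\Sigma$. Then $\operatorname{Re}\psi_\pm<0$ on $\Sigma$.

By Lemma 2(iii), $|\kappa_\pm(z')-\kappa_\pm(z)|\ge d^2$ when $z\in\Sigma$ and $|z'-z|=d$. Rouché's theorem gives two consequences.

- **(R1)** For $z\in\Sigma$, there is $z'$ with $|z'-z|<d$ and $\psi_\pm(z)=\kappa_\pm(z')$.
- **(R2)** For real $t$, there is $z_*$ with $|z_*-z_t|<d$ and $\kappa_\pm(z_t)=\psi_\pm(z_*)$.

For an entire function $f$ that is bounded on the left half-plane, define

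$$F_f^\pm(u)=\big\langle e^{zu}f(\psi_\pm(z))\big\rangle,\qquad N_\pm(f)=\int|F_f^\pm(u)|\,\rho(u)\,du.$$

If $f$ is real on the real axis, then $F_f^\pm$ is real. We first show that $N_\pm(f)$ controls the values of $f$ on $\Gamma_\pm$. Put $\zeta=d/4$.

**Lemma 3.** *Let $\psi$ be admissible and $A>0$. If $|f(\psi_\pm(z))|\le Me^{A|\operatorname{Im}z|}$ on $\Sigma$, then for all real $t$,*

$$|f(\kappa_\pm(z_t))|\le C_A\,N_\pm(f)^\zeta M^{1-\zeta}e^{(4+(1-\zeta)A)|t|},$$

*where $C_A$ depends only on $A$ and $\beta$.*

**Proof.** We omit the sign. Take $z_*$ from (R2), let $x_*=\operatorname{Re}z_*$, and put $G(u)=\langle e^{zu+(z-z_*)^2}f(\psi(z))\rangle$. Moving the line of integration to $\operatorname{Re}z=x_*\pm d$ gives

$$|G(u)|e^{-x_*u}\le C_AMe^{A|t|}e^{-d|u|}.$$

On the other hand, $G(u)=\int F_f(u+v)e^{-z_*v}\gamma(v)\,dv$, and so

$$|G(u)|e^{-x_*u}\le CN(f)e^{3|u|}.$$

The geometric mean of these bounds, with weights $1-\zeta$ and $\zeta$, is integrable in $u$ because $3\zeta<(1-\zeta)d$. By Fourier inversion, $w(z_*)f(\psi(z_*))=\int G(u)e^{-z_*u}du$. The lower bound on $|w|$ finishes the proof. □

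Let $r=\lfloor k^\beta\rfloor$, with $k$ so large that $r\le k/2$. Let $\mathcal P$ be the real span of the functions $e^{mq/k}$, $m=0,\dots,r$. These functions will correspond to conditioning on $m$ selected predictors, and $e^q$ to conditioning on all $k$.

**Theorem 1.** *There are $C_0,c_0>0$, depending only on $\beta$, with the following property. Equip $\mathcal P$ with the norm*

$$\|p\|=\sup_{q\in\mathbb C}|p(q)|\exp\Big(-C_0|q|^\beta-\tfrac12\max(\operatorname{Re}q,0)\Big).$$

*Then, for every admissible $\psi$, every $p\in\mathcal P$ and all real $s_+,s_-$,*

$$N_+(p+s_+e^q)+N_-(p+s_-e^q)\ge c_0\big(\|p\|+|s_+|+|s_-|\big).\tag{5}$$

**Proof.** Let $A=5/\zeta$. For $p\ne0$, put

$$M=\max_\pm\sup_t|p(\kappa_\pm(z_t))|e^{-A|t|}\in(0,\infty).$$

*Step 1: a bound in the whole plane.* By (3) and Lemma 2(i), $|p(q)|\le M\exp(C|q|^\beta)$ on $\Gamma_+\cup\Gamma_-$. The set $K=\mathbb C\setminus\Omega$ has its boundary in these curves. It lies in $\{\operatorname{Re}q\le-1\}$, where $p$ is bounded and $\operatorname{Re}(-q)^\beta\ge\cos(\beta\pi/2)|q|^\beta$. The maximum principle for $p(q)\exp(-C(-q)^\beta)$ yields

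$$|p(q)|\le M\exp(C|q|^\beta)\tag{6}$$

on $K$. By Lemma 2(iv), $K$ contains the half-strip $\{\operatorname{Re}q\le-R'k,\ |\operatorname{Im}q|\le\pi k\}$ for a constant $R'$. Since $p$ has period $2\pi ik$, (6) holds whenever $\operatorname{Re}q\le-R'k$.

It remains to treat $\Omega'=\Omega\cap\{\operatorname{Re}q>-R'k\}$. On its boundary, (6) holds and

$$\frac rk|\operatorname{Re}q|\le k^{\beta-1}\min(|q|,R'k)\le C|q|^\beta.$$

The function $p(q)e^{-rq/k}$ is bounded on $\Omega'$. Since $\beta\theta<\pi/2$, Lemma 2(iv) gives $\operatorname{Re}(q+R)^\beta\ge C^{-1}(1+|q|)^\beta$ on $\overline\Omega$. We apply the maximum principle to $p(q)\exp(-rq/k-C(q+R)^\beta)$ on $\Omega'$. Together with (6), this gives a constant $C_0$ such that

$$|p(q)|\le CM\exp\Big(C_0|q|^\beta+\tfrac12\max(\operatorname{Re}q,0)\Big),\qquad q\in\mathbb C.\tag{7}$$

This fixes $C_0$ and shows that $\|p\|\le CM$.

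*Step 2: a sharper bound near the curves.* Let $D=\max(1,3C_0)$. For $|t|$ larger than a constant, (3) shows that $\operatorname{Re}\kappa_\pm<0$ and $|\kappa_\pm|^\beta\le2|t|$ on the disc $|z-z_t|\le D$. By (7), $|p\circ\kappa_\pm|\le Me^{D|t|}$ on this disc for large $|t|$. On its vertical diameter, $|p\circ\kappa_\pm|\le Me^{A(|t|+D)}$.

Let $x$ be real with $0<|x|\le3d$. In the half-disc containing $z_t+x$, the harmonic measure of the semicircle at this point is $(4/\pi)\arctan(|x|/D)\le1/D$. The two-constants theorem [12] gives

$$|p(\kappa_\pm(z_t+x))|\le Me^{A(|t|+D)+|t|}.$$

For bounded $t$, we use (7) directly. In view of (R1),

$$|p(\psi_\pm(z))|\le CMe^{(A+1)|\operatorname{Im}z|},\qquad z\in\Sigma.$$

*Step 3: the case $s_\pm=0$.* Apply Lemma 3 with $A+1$ in place of $A$. As $4+(1-\zeta)(A+1)\le A$, we get $M\le C(N_+(p)+N_-(p))^\zeta M^{1-\zeta}$. Therefore

$$\|p\|\le C\big(N_+(p)+N_-(p)\big).\tag{8}$$

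*Step 4: the general case.* Suppose that no $c_0$ exists. Then there is a sequence of data $k,\psi,p,s_\pm$ with $\|p\|+|s_+|+|s_-|=1$ along which the left side of (5) tends to 0. By Montel's theorem, we may assume that $p$ converges locally uniformly to an entire function $f$, and that $s_\pm\to s_\pm^*$.

The functions $p+s_\pm e^q$ satisfy the assumption of Lemma 3 with fixed constants. Hence $f+s_\pm^*e^q$ vanishes on $\Gamma_\pm$, and thus everywhere. But $|f(q)|\le\exp(C_0q^\beta+q/2)$ for $q>0$, which forces $s_\pm^*=0$. Since $N_\pm(e^q)\le C$, it follows that $N_\pm(p)\to0$. Now (8) gives $\|p\|\to0$, a contradiction. □

We use Theorem 1 in dual form. For a pair of functions $m=(m_+,m_-)$, define a functional on $\mathcal P$ by

$$\mathcal D_\psi(m)(p)=\big\langle\widehat m_+\,p(\psi_+)\big\rangle-\big\langle\widehat m_-\,p(\psi_-)\big\rangle.$$

Functionals on $\mathcal P$ carry the dual norm. For a pair $\tau$ of bounded functions, $\|\tau\|_\infty$ is the larger of their two $L^\infty$ norms.

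**Corollary 1.** *Let $\psi$ be admissible, $\Lambda\in\mathcal P^*$ and $v_\pm\in\mathbb R$. There is a pair $\tau$ of real measurable functions such that*

$$\mathcal D_\psi(\tau\rho)=\Lambda,\qquad\big\langle\widehat{\tau_\pm\rho}\;e^{\psi_\pm}\big\rangle=v_\pm,\qquad\|\tau\|_\infty\le\max(\|\Lambda\|,|v_+|,|v_-|)/c_0.$$

**Proof.** By (5), the linear map $(p,s_+,s_-)\mapsto(F^+_{p+s_+e^q},F^-_{p+s_-e^q})$ into $L^1(\rho)\oplus L^1(\rho)$ is injective. On its image, the functional $\Lambda(p)+s_+v_+-s_-v_-$ has norm at most the stated bound. Extend it by the Hahn–Banach theorem and represent the extension by $(\tau_+,-\tau_-)$. The identities follow from $\int\tau_\pm\rho F_f^\pm=\langle\widehat{\tau_\pm\rho}\,f(\psi_\pm)\rangle$. □

The functions $\tau_\pm\rho$ may change sign. To turn them into densities, we need a positive function that hardly distinguishes the two exponents. Write $\kappa=(\kappa_+,\kappa_-)$.

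**Lemma 4.** *There is a function $B\ge\rho$, depending only on $\beta$, such that*

$$\int B(u)e^{|u|}du<\infty,\qquad|\widehat B(z_t)|\le Ce^{-t^2},\qquad\|\mathcal D_\kappa(B,B)\|\le c_0/8.$$

**Proof.** Let $c=1/\int\gamma\rho$. For $U\ge c$, put $m_U(u)=\min(ce^{-u/2},U\rho(u))$ and $B=\gamma*m_U$. Since $m_U\ge c\rho$ and $\rho(u-v)\ge\rho(u)\rho(v)$, we have $B\ge\rho$. For fixed $U$, the first two displayed properties follow from $m_U\le U\rho$ and $\widehat B=e^{z^2}\widehat m_U$.

For $p\in\mathcal P$, let $G_\pm(u)=\langle e^{zu+z^2}p(\kappa_\pm)\rangle$, so that $\langle\widehat B\,p(\kappa_\pm)\rangle=\int m_UG_\pm$. Moving the line of integration gives $|G_\pm(u)|e^{-u/2}\le C\|p\|e^{-d|u|}$. By Fourier inversion,

$$\int G_\pm(u)e^{-u/2}du=w(1/2)\,e^{1/4}\,p(\kappa_\pm(1/2)).$$

By Lemma 2(ii), this number is the same for both signs. Consequently,

$$\|\mathcal D_\kappa(B,B)\|\le C\int\big(c-m_U(u)e^{u/2}\big)e^{-d|u|}du,$$

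where $C$ depends on neither $U$ nor $k$. The integral tends to 0 as $U\to\infty$, so a large fixed $U$ suffices. □

## 4. Main Results: Lower Bounds on the Order of Selection Criteria

### 4.1. Arbitrary Criteria

**Theorem 2.** *For every $\beta\in(0,1)$, there are $\nu\in(0,1/2)$ and $\delta>0$ with the following property. For all sufficiently large $k$, there are two tree models for $(Y,X_1,\dots,X_k,Z,Z')$, with $P(Y=1)=\nu$ and finite-valued predictors, such that:*

*(a) every set of variables containing at most $k^\beta$ of $X_1,\dots,X_k$ has the same joint entropy in both models;*

*(b) the difference $\Delta=I(Z,Y|X_S)-I(Z',Y|X_S)$ is at least $\delta$ in one model and at most $-\delta$ in the other.*

*In each model, $X_1,\dots,X_k$ are identically distributed given $Y$. The alphabets may depend on $k$.*

**Proof.** We may assume $\beta>1/2$ and use the notation of Section 3. The two models are labelled $+$ and $-$. We construct them with general predictors and discretize at the end.

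*Step 1: a family of models.* Let $L$ be a large number, to be fixed in Step 2. Until then, the constants $C$ do not depend on $L$. Put

$$\nu=\frac1{1+e^L},\qquad\varepsilon=\Big(2\int B(u)e^{|u|}du\Big)^{-1}.$$

For a real function $\sigma$ with $|\sigma|\le1$, define a predictor $W_\sigma$ with values in $[-\infty,\infty]$ as follows.

- Given $Y=0$, it has density $\varepsilon e^{-L}(B+\sigma\rho)(u)$ on $\mathbb R$, and the remaining mass is at $-\infty$.
- Given $Y=1$, it has density $\varepsilon e^u(B+\sigma\rho)(u)$ on $\mathbb R$, and the remaining mass is at $+\infty$.

These are probability distributions because $0\le B+\sigma\rho\le2B$. The transform of $W_\sigma$ is

$$\varphi_\sigma(z)=\varepsilon e^{-(1-z)L}\big(\widehat B+\widehat{\sigma\rho}\big)(z),\qquad|\varphi_\sigma(z)|\le e^{-(1-\operatorname{Re}z)L}.\tag{9}$$

The parameters of the construction are two pairs $\sigma=(\sigma_+,\sigma_-)$ and $\tau=(\tau_+,\tau_-)$ with $\|\sigma\|_\infty,\|\tau\|_\infty\le1$. In model $\pm$, the candidate $Z$ is a copy of $W_{\tau_\pm}$. Each $X_i$ consists of the predictor of Lemma 2(i) with $s=1/k$, together with a list of a $\mathrm{Poisson}(1/k)$ number of copies of $W_{\sigma_\pm}$. All components are independent given $Y$. The transform of $X_i$ is

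$$e^{(\kappa_\pm+1)/k}e^{(\varphi_{\sigma_\pm}-1)/k}=e^{\psi_\pm/k},\qquad\text{where }\psi_\pm=\kappa_\pm+\varphi_{\sigma_\pm}.$$

By (9), $\psi$ is admissible once $e^{-L/3}<d^2$. For $|T|=m$, Lemma 1 gives

$$H_\pm(Y|X_T)=\nu\big\langle e^{(1-z)L}e^{m\psi_\pm/k}\big\rangle,\tag{10}$$

$$H_\pm(Y|Z,X_T)=\nu\varepsilon\big\langle(\widehat B+\widehat{\tau_\pm\rho})\,e^{m\psi_\pm/k}\big\rangle.\tag{11}$$

*Step 2: the initial discrepancy is small.* For $p\in\mathcal P$ with a primitive $P$, define

$$\Phi(\sigma)(p)=\varepsilon^{-1}\big\langle e^{(1-z)L}\big(P(\psi_+)-P(\psi_-)\big)\big\rangle.$$

Thus $\Phi(\sigma)\in\mathcal P^*$. If $\Phi(\sigma)=0$, the entropies (10) agree in the two models for all $m\le r$. By (9), the derivative of $\Phi$ in a direction $\sigma'$ is

$$\Phi'(\sigma)\sigma'=\mathcal D_\psi(\sigma'\rho).\tag{12}$$

Cauchy's estimate gives $|p'(q)|\le C\|p\|e^{C|t|}$ for $|q-\kappa_\pm(z_t)|\le1$. Expand $P(\kappa_\pm+\varphi_0)$ to first order in $\varphi_0$. Using (9) and the gaussian decay of $\widehat B$, we obtain

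$$\Phi(0)(p)=\varepsilon^{-1}\big\langle e^{(1-z)L}\big(P(\kappa_+)-P(\kappa_-)\big)\big\rangle+\mathcal D_\kappa(B,B)(p)+O\big(e^{-L/2}\|p\|\big).\tag{13}$$

In the first term, move the contour to $z=3/2+\eta|t|+it$. The only pole of $w$ between the two contours is the double pole at 1, and it is cancelled by Lemma 2(ii). There is no contribution from infinity. Indeed, by Lemma 2(v), $P(\kappa_+)-P(\kappa_-)$ grows at most polynomially between the contours for fixed $p$, while $w$ decays exponentially.

On the new contour, $w$ is bounded and $|e^{(1-z)L}|=e^{-L/2-\eta L|t|}$. Integrating $p$ along the segment from $\kappa_-$ to $\kappa_+$, and using (3) and Lemma 2(v), gives

$$|P(\kappa_+)-P(\kappa_-)|\le C\|p\|e^{C|t|}.$$

For large $L$, the first term of (13) is therefore $O(e^{-L/2}\|p\|)$.

The bound on $p'$, together with (9), also gives $\|\mathcal D_\psi(B,B)-\mathcal D_\kappa(B,B)\|\le Ce^{-L/2}$ for every $\sigma$. By Lemma 4, we can now fix $L$, depending only on $\beta$, so that $\psi$ is always admissible and

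$$\|\Phi(0)\|\le c_0/4,\qquad\|\mathcal D_\psi(B,B)\|\le c_0/4\quad\text{for all }\sigma.\tag{14}$$

*Step 3: matching the selected predictors.* Minimize

$$\|\Phi(\sigma)\|+\frac{c_0}2\|\sigma\|_\infty$$

over $\|\sigma\|_\infty\le1$. This ball is weak-* sequentially compact. The map $\Phi$ takes values in a finite-dimensional space and is weak-* sequentially continuous by dominated convergence. The norm $\|\sigma\|_\infty$ is weak-* lower semicontinuous. Hence a minimizer $\sigma$ exists, and (14) gives $\|\sigma\|_\infty\le1/2$.

Suppose that $\Phi(\sigma)\ne0$. By (12) and Corollary 1, there is $\sigma'$ with $\Phi'(\sigma)\sigma'=-\Phi(\sigma)$ and $\|\sigma'\|_\infty\le\|\Phi(\sigma)\|/c_0$. For small $s>0$, passing to $\sigma+s\sigma'$ lowers the objective by at least $s\|\Phi(\sigma)\|/2-o(s)$. This is impossible, so $\Phi(\sigma)=0$. We fix this $\sigma$.

*Step 4: the candidates.* Apply Corollary 1 with $\Lambda=-\mathcal D_\psi(B,B)$, with $v_-=0$, and with $v_+$ equal to either $c_0/4$ or $-c_0/4$. For both choices, $\|\tau\|_\infty\le1/4$, and the entropies (11) agree in the two models for all $m\le r$. Put

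$$\lambda_\pm=\frac{H_\pm(Y|Z,X_S)}{H_\pm(Y|X_S)}\in[0,1].$$

The denominators are bounded away from 0. To see this, let $Q=P(Y=1|X_S)$. The binary entropy of $Q$ is at least $2Q(1-Q)$, so

$$H_\pm(Y|X_S)\ge2\Big(\mathbb E\sqrt{Q(1-Q)}\Big)^2=2\nu(1-\nu)e^{2\psi_\pm(1/2)}\ge\nu e^{-3}.\tag{15}$$

By (11) with $m=k$, the two choices of $v_+$ give the same $\lambda_-$. They give values of $\lambda_+$ that differ by at least $\nu\varepsilon c_0/2$, since $H_+(Y|X_S)<1$. We take a choice for which $|\lambda_+-\lambda_-|\ge\nu\varepsilon c_0/4$.

Let $\lambda=(\lambda_++\lambda_-)/2$. In both models, let $Z'$ be a copy of $Y$ that is erased, independently of everything else, with probability $\lambda$. For any set $V$ of the other predictors,

$$H(Y|Z',V)=\lambda H(Y|V).\tag{16}$$

Hence $\Delta_\pm=(\lambda-\lambda_\pm)H_\pm(Y|X_S)$. These two numbers have opposite signs. By (15), their moduli are at least $2\delta$, where

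$$\delta=\nu^2\varepsilon c_0e^{-3}/16.$$

*Step 5: finite alphabets.* Keep $k$ and $\lambda$ fixed. Let $\Psi(\sigma,\tau)\in\mathbb R^{2r+1}$ list the differences between the two models in (10) for $1\le m\le r$ and in (11) for $0\le m\le r$. We have found a zero of $\Psi$ in the interior of the parameter set.

The first $r$ coordinates of $\Psi$ do not depend on $\tau$. By Corollary 1, their derivative in $\sigma$ is onto, and so is the derivative of the other coordinates in $\tau$. Thus $\Psi$ is continuously differentiable, with invertible derivative at our zero, on a suitable $(2r+1)$-dimensional affine subspace. Choose a small closed ball around the zero in this subspace. We may require that $\Psi$ has no zero on its boundary and has Brouwer degree $\pm1$, and that $|\Delta_\pm|\ge3\delta/2$ on the ball.

The sample spaces of $X_i$ and $Z$ are standard Borel and do not depend on the parameters. Take refining sequences of finite partitions that generate their $\sigma$-fields, and replace each predictor by its cell in the $n$th partition. The laws depend continuously on the parameters in total variation, so the new conditional entropies of $Y$ are continuous on the ball. By martingale convergence they decrease to the original ones, and by Dini's theorem the convergence is uniform. For large $n$, the discretized map $\Psi$ thus has nonzero degree and vanishes at some point of the ball. At this point (b) holds.

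By (16), $H(Y|V)$ now agrees in the two models for every set $V$ of predictors containing at most $r$ of the $X_i$. Finally, append independent finite-valued noise to each $X_i$ in the model with the smaller $H(X_i|Y)$, so that these entropies agree. Do the same for $Z$. This changes no conditional entropy of $Y$. Since

$$H(Y,V)=H(Y)+\sum_{W\in V}H(W|Y),\qquad H(V)=H(Y,V)-H(Y|V),$$

assertion (a) follows. □

**Corollary 2.** *With $\beta,\delta,k$ as in Theorem 2, every criterion of order at most $k^\beta$ chooses, in one of the two models, a candidate whose CMI is smaller than that of the other by at least $\delta$. Moreover, in one of the models, its score for one of the candidates differs from CMI by at least $\delta/2$.*

**Proof.** By (a), the scores are the same in both models, and (b) gives the first claim. Since $\Delta$ changes by at least $2\delta$ between the models, the CMI of one of the candidates changes by at least $\delta$. This gives the second claim. □

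### 4.2. Linear Criteria with Equiprobable Classes

The unequal class probabilities were needed to make the discrepancy in Step 2 small. For linear criteria, we can keep $Y\sim\mathrm{Bern}(1/2)$, as in Reference [1], and locate the threshold exactly.

**Theorem 3.** *Let $Y\sim\mathrm{Bern}(1/2)$.*

*(a) For each $c\in(0,1)$, there is $\delta_c>0$ such that, for all $k$, every linear criterion of order $r\le ck$ differs from $I(Z,Y|X_S)$ by at least $\delta_c$ in some tree model with binary predictors.*

*(b) In every tree model, the mean of $I(Z,Y|X_T)$ over all $T\subseteq S$ with $|T|=r$ differs from $I(Z,Y|X_S)$ by at most $(1-r/k)\log2$.*

*Hence the smallest worst-case error of a linear criterion of order $r\le k$ tends to 0 if and only if $r/k\to1$.*

**Proof.** (a) In this proof, the constants $C$ are absolute. Let $E$ be the supremum of the error of (1) over models with binary predictors. Let $\mu$ be the signed measure with mass $\sum_{|T|=m}c_T$ at $m/k$ for $m\le r$, and mass $-1$ at 1. For $x\ge1$ and $u\in\mathbb R$, take

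$$P(X_i=0|Y=0)=1,\qquad P(X_i=0|Y=1)=e^{-x/k},$$
$$P(Z=0|Y=0)=\min(1,e^{-u}),\qquad P(Z=0|Y=1)=\min(1,e^u).$$

With $g$ as in the proof of Lemma 1, we have $H(Y|Z,X_T)=g(u-x|T|/k)/(2\max(1,e^u))$. Subtracting the error for this $Z$ from the error for $Z=Y$ gives

$$\Big|\int g(u-xs)\,d\mu(s)\Big|\le4Ee^{|u|}.\tag{17}$$

For real $y$, the function $G(z)=x\sqrt\pi\,e^{(xz+iy)^2/4}/w(z)$ is entire. Let $m(u)=(2\pi i)^{-1}\int e^{-zu}G(z)\,dz$, where the integral is over any vertical line. The lines $\operatorname{Re}z=\pm2$ give

$$|m(u)|\le Ce^{-2|u|}\exp(x^2+4|y|/x).$$

Fourier inversion yields $\widehat m(z_t)=G(z_t)$, and so

$$\int m(u)g(u-xs)\,du=\big\langle G(z)e^{-zxs}\big\rangle=e^{-s^2+iys}.$$

Combining this with (17) for $x=(1+|y|)^{1/3}$, we get

$$\Big|\int e^{iys}e^{-s^2}d\mu(s)\Big|\le CE\exp\big(5(1+|y|)^{2/3}\big).\tag{18}$$

By Ingham's theorem [13], every interval supports a nonzero continuous function whose Fourier transform is $O(\exp(-|y|^{3/4}))$. Choose such a function $\chi$, depending only on $c$, with support in $(c,2-c)$ and $\chi(1)=1$. Fourier inversion and (18) give

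$$e^{-1}=\Big|\int\chi(s)e^{-s^2}d\mu(s)\Big|\le C_cE,$$

where $C_c$ depends only on $c$. This proves (a).

(b) Let $a_m$ and $a_m'$ be the means of $H(Y|X_T)$ and $H(Y|Z,X_T)$ over $|T|=m$. For any set $V$ of predictors not containing $X_i$, conditional independence gives $I(X_i,Y|V)=I(X_i,Y)-I(X_i,V)$. This does not increase when $V$ grows. Both sequences are therefore convex and nonincreasing, with values in $[0,\log2]$. The error equals $(a_r-a_k)-(a_r'-a_k')$, and each bracket lies in $[0,(1-r/k)\log2]$. □

## 5. Conclusions

The disagreement with CMI found in Reference [1] for CIFE and JMI extends, in nonparametric tree models, to every criterion built from entropies of low order. With two classes and conditionally independent predictors, no criterion of order $k^\beta$, $\beta<1$, approximates CMI or follows its choices uniformly over all models and class probabilities. For linear criteria, order $(1-o(1))k$ is necessary and sufficient for uniform approximation, even with equiprobable classes and binary predictors.

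These are worst-case statements about one selection step with a prescribed set $S$. The constants $\nu$ and $\delta$ in Theorem 2 are very small, and we have not tried to optimize them. We have not determined whether Theorem 2 holds with $\nu=1/2$, or whether $k^\beta$ can be replaced by a fixed fraction of $k$ for nonlinear criteria.
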